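\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bQ}{\mathbb{Q}_{>0}}
\newcommand{\bR}{\mathbb{R}_{>0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}[1]{\lVert #1\rVert}
\newcommand{\dust}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Block Rewards from Weaker Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Papadimitriou and Roughgarden proved that, for risk-neutral miners,
the proportional rule is the only symmetric way to pay out a full block
reward that resists sybils and collusion. How much of this hypothesis is
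needed? We show that symmetry can be dropped when miners may change keys
freely, that sybil attacks with at most two keys suffice, and that the only
coalitions to be deterred are pairs with equal hash rates. This holds for
rational and for real hash rates, with no continuity assumption. For
integer hash rates it holds if the pair may differ by one unit. For
symmetric rules on integer or rational hash rates we extend the theorem in
two further directions. We determine all sybil-proof and weakly
collusion-proof rules that may withhold part of the reward. And for rules
that pay it in full, we show that approximate incentives force approximate
proportionality: the worst-case total variation error is $\Theta(\eps)$
when deviations gain at most a factor $1+\eps$, and
$\Theta(\eps\log(1/\eps))$ when they gain at most $\eps$ block rewards.
\end{abstract}

\section{Introduction}\label{s:intro}

A Bitcoin miner who supplies a tenth of the hash rate expects a tenth of
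each block reward. A protocol designer might prefer another division, for
instance one that favors small miners. Chen, Papadimitriou and
Roughgarden~\cite{CPR} showed what stands in the way. If a rule treats
miners symmetrically, pays out the whole reward, and gives no incentive to
split into sybils or to form pools, then it is the proportional rule.

The deviations in their proof are very large. A miner who computes $h$
hashes must be deterred from using $h$ separate keys, and $h$ miners with
one hash each must be deterred from pooling. A gain of any size counts as a
violation. A designer could reasonably ask for less: large coalitions are
hard to organize, pools cost money to run, and a protocol can burn part of
its reward. {\em Does asking for less make room for other rules?} This
paper examines each of these three relaxations.

\subsection{The Uniqueness Theorem and Its Relatives}

Theorem~1 of~\cite{CPR} concerns integer or rational hash rates. Its
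collusion axiom is a weak one: no pool that shares its income in proportion
to hash rate can make {\em all} of its members strictly better off. Leshno
and Strack~\cite{LS} independently characterized the proportional rule by
anonymity and robustness to sybils and to mergers.

Both results have relatives in the theory of claims problems, which begins
with O'Neill~\cite{ONeill}. There a merger is judged by the total payoff of
its members, and immunity to arbitrary mergers and splits forces
proportionality with no symmetry assumption~\cite{deFrutos,JMS}. The
closest work on restricted deviations is that of Calleja and
Llerena~\cite{CL}, who need only mergers of identical agents and splits
into identical agents, in any number. This characterizes the proportional
rule for rational claims, and for real claims once monotonicity or
continuity is added.\footnote{Cs\'oka and Herings~\cite{CH} use a related
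axiom, invariance to mitosis, in financial networks.}

Less is known when rewards may be withheld. Theorem~2 of~\cite{CPR} shows
that, under a stronger collusion axiom, the rule must be proportional up to
a factor that depends on the total hash rate. Example~6 of that paper shows
that this fails under the weak axiom, and the rules satisfying the weak
axiom are left undetermined.

\subsection{Weaker Properties of Allocation Rules}

We assume throughout that miners are risk-neutral, and we consider the
following relaxations.
\begin{itemize}
\item {\em Two-key sybil-proofness.} A miner gains nothing by moving its
hash rate to another key or by dividing it between two keys.
\item {\em Twin-proofness.} Two miners with equal hash rates cannot both
gain by pooling. When hash rates are integers, twins may differ by one
unit.
\item {\em Weak budget-balance.} The rule may pay out less than the full
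reward.
\item {\em Approximate incentives.} Sybil attacks and pools may gain a
little, either as a fraction of the deviators' income or as a fraction of
the block reward.
\end{itemize}

\subsection{Our Results}

Our main result reaches the conclusion of \cite[Theorem~1]{CPR} with one
axiom removed and both incentive axioms confined to deviations of size at
most two.
\begin{enumerate}
\item[(1)] For integer, rational or real hash rates, the proportional rule
is the only rule that pays out the full reward and is two-key sybil-proof
and twin-proof (Theorem~\ref{t:twin}).
\end{enumerate}
Compared with~\cite{CL}, this bounds the size of every deviation and needs
no regularity over the reals. In exchange it uses splits into two unequal
parts, which cannot be avoided for rational or real hash rates
(Example~\ref{ex:periodic}).

The remaining results concern symmetric rules on integer or rational hash
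rates, the setting of~\cite{CPR}. Sort the miners from smallest to largest,
and begin a new {\em tier} whenever a miner is larger than all of its
predecessors together.
\begin{enumerate}
\item[(2)] The weakly budget-balanced, sybil-proof and weakly
collusion-proof rules form an explicit family, the {\em tiered proportional
rules} (Theorem~\ref{t:tier}). They are proportional within each tier and
never pay a lower tier more per hash than a higher one.
\end{enumerate}
This settles the case left undetermined in~\cite{CPR}, and Theorems~1 and~2
of that paper both follow from it. Finally, for rules that pay out the full
reward, we bound the total variation distance from proportionality,
uniformly in the number of miners and their hash rates.
\begin{enumerate}
\item[(3)] If sybil-proofness and weak collusion-proofness hold up to
factors $\alpha$ and $\beta$, the distance is at most
$\alpha\beta-1/\alpha$. For $\alpha=1$ and $1<\beta<2$ this is optimal
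within a factor $\beta$ (Theorem~\ref{t:mult}).
\item[(4)] If they hold up to an additive error $\eps$, the largest
possible distance is $\Theta(\eps\log(1/\eps))$ as $\eps\to0$
(Theorem~\ref{t:add}).
\end{enumerate}
In (2)--(4), as in~\cite{CPR}, the axioms apply to deviations of every
size.

\section{Model}\label{s:model}

\subsection{Allocation Rules}

Hash rates lie in a set $\bD$, which is $\bN=\{1,2,\ldots\}$, $\bQ$ or
$\bR$. There is an infinite set of {\em keys}. A {\em configuration} $\bfh$
is a finite nonempty set of keys, called miners, with a hash rate
$h_i\in\bD$ for each. We write $m=\sum_i h_i$ for its total and $s_i=h_i/m$
for the {\em share} of miner~$i$. An {\em allocation rule} $\bfx$ assigns
an expected reward $x_i(\bfh)\ge0$ to each miner of each configuration. The
{\em proportional rule} is $x_i(\bfh)=s_i$.

\subsection{Axioms}\label{ss:axioms}

The first five axioms, and their labels, come from~\cite{CPR}. Deviating
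miners may use any keys that the other miners do not hold.
\begin{enumerate}
\item[A1.] \textbf{Symmetry}: Permuting the keys permutes the rewards in
the same way.
\item[A2a.] \textbf{Strong budget-balance}: $\sum_i x_i(\bfh)=1$ for all
$\bfh$.
\item[A2b.] \textbf{Weak budget-balance}: $\sum_i x_i(\bfh)\le1$ for all
$\bfh$.
\item[A3.] \textbf{Sybil-proofness}: If $\bfh'$ results from $\bfh$ when
miner $i$ is replaced by a set $S$ with $\sum_{j\in S}h'_j\le h_i$, then
\begin{equation}\label{e:sybil}
\sum_{j\in S}x_j(\bfh')\le x_i(\bfh).
\end{equation}
\item[A4c.] \textbf{Weak collusion-proofness}: If $\bfh'$ results from
$\bfh$ when a set $T$ is replaced by one miner $i^*$ with
$h'_{i^*}\le\sum_{j\in T}h_j$, then
\begin{equation}\label{e:pool}
x_{i^*}(\bfh')\cdot\frac{h_i}{\sum_{j\in T}h_j}\le x_i(\bfh)
\quad\text{for some } i\in T.
\end{equation}
\end{enumerate}
Two miners are {\em twins} if their hash rates are equal or, when
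$\bD=\bN$, differ by at most one. Our two new axioms are special cases of
A3 and A4c in which no hash rate is discarded.
\begin{enumerate}
\item[A3$'$.] \textbf{Two-key sybil-proofness}: Inequality~\eqref{e:sybil}
holds whenever $|S|\le2$ and $\sum_{j\in S}h'_j=h_i$.
\item[A4d.] \textbf{Twin-proofness}: Condition~\eqref{e:pool} holds
whenever $T$ is a pair of twins and $h'_{i^*}=\sum_{j\in T}h_j$.
\end{enumerate}

For a symmetric rule we identify a group of miners with its multiset of
hash rates. We write $\tot A$ for the sum of a multiset $A$, use $+$ and
$-$ for multiset union and removal, and abbreviate $\{u\}$ to $u$. Let
$X(A\mid R)$ be the total reward of the group $A$ in the configuration
$A+R$, and let $\rho(A\mid R)=X(A\mid R)/\tot A$ be its reward per hash. A
sum of numbers to the left of the bar, as in $\rho(u+a\mid R)$, always
denotes a single miner.

\subsection{Examples}\label{ss:exs}

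The first two examples show that two natural further weakenings of A3$'$
and A4d admit non-proportional rules.

\begin{example}[A log-periodic rule]\label{ex:periodic}
Let $\bD$ be $\bQ$ or $\bR$, and put
\[
x_i(\bfh)=\frac{w(h_i)}{\sum_j w(h_j)},\qquad
w(u)=u\left(1+\tfrac1{20}\sin(2\pi\log_2u)\right).
\]
The rule is symmetric, strongly budget-balanced and continuous. Since
$w(2u)=2w(u)$, nothing is gained by merging twins or splitting into twins.
It is not proportional, because $w(3)\ne3w(1)$.
\end{example}

\begin{example}[Exact twins over the integers]\label{ex:integer}
Let $\bD=\bN$. Pay $(\frac45,\frac15)$ when the hash rates are $(3,1)$, and
pay proportionally otherwise. The rule is sybil-proof: the underpaid miner
can do nothing but change its key, and a miner with hash rate $u\ge4$
facing one unit miner already earns $u/(u+1)\ge\frac45$. A merger of two
equal miners that keeps all their hash rate neither starts nor ends at
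$(3,1)$, so it is never profitable.
\end{example}

The next family needs a definition. A finite multiset $B$ of hash rates is
a {\em barrier at} $m\in\bD$ if
\[
0<m-\tot B<b\quad\text{for every } b\in B.
\]
The empty multiset is a barrier at every $m$. Consider a miner with hash
rate $u$ facing rivals $R$, and let $m=u+\tot R$. If $B\subseteq R$ is a
barrier at $m$, its elements exceed $u$ and every element of $R-B$. Such
barriers are therefore nested, and we denote the largest by $B(u\mid R)$.

Equivalently, sort the configuration as $h_1\le\cdots\le h_n$ and cut it
after each position $k\ge1$ with $h_{k+1}>h_1+\cdots+h_k$. The pieces are
the {\em tiers}, and $B(u\mid R)$ consists of the tiers above that of the
given miner. For instance, $(1,1,3,4,20)$ has tiers $(1,1)$, $(3,4)$ and
$(20)$.

\begin{example}[Tiered proportional rules]\label{ex:tier}
A {\em price function} assigns a number $\pi(m,B)\ge0$ to each $m\in\bD$
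and each barrier $B$ at $m$, subject to three conditions:
\begin{enumerate}
\item[P1.] $\pi(m,B)\le\pi(m,B')$ whenever $B'\subseteq B$ are barriers at
$m$;
\item[P2.] for each $B$, the product $(m-\tot B)\,\pi(m,B)$ is
nondecreasing over those $m$ at which $B$ is a barrier;
\item[P3.] $m\,\pi(m,\emptyset)\le1$.
\end{enumerate}
Its {\em tiered proportional rule} is the symmetric rule with
\[
X(u\mid R)=u\cdot\pi\bigl(u+\tot R,\;B(u\mid R)\bigr).
\]
It is weakly budget-balanced by P1 and P3. To verify A3 and A4c we make two
observations.

First, discarding hash rate never helps. Let $u\le v$, and put
$m=u+\tot R$, $m'=v+\tot R$, $B=B(v\mid R)$ and $r=\tot R-\tot B$. Since
$0<u+r\le v+r$, the multiset $B$ is also a barrier at $m$, so
$B\subseteq B(u\mid R)$. By P1 and P2,
\[
X(u\mid R)\le u\,\pi(m,B)\le u\,\frac{v+r}{u+r}\,\pi(m',B)
\le v\,\pi(m',B)=X(v\mid R).
\]

Second, let $A$ be a group with $\tot A=u$, and let $a\in A$. Then
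$B(u\mid R)\subseteq B(a\mid R+A-a)$, so P1 gives
\[
\rho(a\mid R+A-a)\le\rho(u\mid R).
\]
If $a$ is a largest member of $A$, equality holds. Indeed, all elements of
$B(a\mid R+A-a)$ exceed $a$, so this barrier lies in $R$ and equals
$B(u\mid R)$.

Thus no sybil earns more per hash than the undivided miner, and a largest
member of a pool gains nothing from it. Together with the first
observation, this proves A3 and A4c.
\end{example}

\section{Characterizations with Exact Incentives}\label{s:exact}

\subsection{Uniqueness from Deviations of Size Two}

\begin{theorem}[Characterization of Rules with A2a, A3$'$, A4d]\label{t:twin}
Let $\bD$ be $\bN$, $\bQ$ or $\bR$. An allocation rule is strongly
budget-balanced, two-key sybil-proof and twin-proof if and only if it is
the proportional rule.
\end{theorem}

The following lemma takes the place of symmetry. It is a special case of
Gottlieb's theorem on the rank of inclusion matrices~\cite{Gottlieb}, and
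we include a proof.

\begin{lemma}\label{l:keys}
Let $k\ge1$, and let $F$ be a real function on the $(k-1)$-element subsets
of an infinite set. If $\sum_{i\in N}F(N\setminus\{i\})=0$ for every
$k$-element subset $N$, then $F=0$.
\end{lemma}

\begin{proof}
Fix disjoint sets $A$ and $Z$ of sizes $k-1$ and $k$. For $0\le j\le k-1$,
let $\sigma_j$ be the average of $F$ over the $(k-1)$-element subsets of
$A\cup Z$ with exactly $j$ elements in $A$, and put $\sigma_{-1}=0$.
Averaging the hypothesis over the $k$-element subsets of $A\cup Z$ with $j$
elements in $A$ gives $j\sigma_{j-1}+(k-j)\sigma_j=0$. Hence every
$\sigma_j$ vanishes, including $\sigma_{k-1}=F(A)$.
\end{proof}

The first step below adapts the splitting induction of~\cite{CPR}. For
rational or real hash rates it reaches only configurations whose ratios are
powers of two. The other two steps carry proportionality from these to all
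configurations, without further use of the collusion axiom.

\begin{proof}[Proof of Theorem~\ref{t:twin}]
The proportional rule has the three properties. Let $\bfx$ be any rule that
has them. Applying A3$'$ with $|S|=1$ in both directions shows that a
miner's reward does not depend on its own key.

\medskip\noindent{\em Step 1: Repeated halving.}
If $\bD=\bN$, put $\delta=1$ and call every configuration {\em regular}.
Otherwise fix any $\delta\in\bD$, and call a configuration regular if its
hash rates lie in $\{\delta,2\delta,4\delta,\ldots\}$. We claim that $\bfx$
is proportional on regular configurations. Fix the total $m$ and use
downward induction on the number of miners, which is at most $m/\delta$.

Let $\bfh$ be regular, and suppose $h_i>\delta$. Miner $i$ can be split
into twins so that the configuration stays regular, and by induction each
twin then earns $1/m$ per hash. Axiom A3$'$ gives $x_i(\bfh)\ge h_i/m$.
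Axiom A4d, applied to the reverse merger, gives $x_i(\bfh)\le h_i/m$.

Suppose that $k\ge1$ miners have hash rate $\delta$. By strong
budget-balance they earn $k\delta/m$ together, and the argument so far
applies whichever keys they hold. Fix the larger miners and their keys. For
a set $A$ of $k-1$ other keys, consider the configuration in which the
miners of hash rate $\delta$ are those of $A$ and one more. Write the
reward of the last miner as $\delta/m+F(A)$. This is well defined because
that miner's key is irrelevant to its reward. Lemma~\ref{l:keys} gives
$F=0$. This proves the claim, including the base case with no larger
miners. It also proves the theorem for $\bD=\bN$, so assume from now on
that $\bD$ is $\bQ$ or $\bR$.

\medskip\noindent{\em Step 2: Two miners.}
Fix $m$, and consider two miners with hash rates $u$ and $m-u$. Neither
reward depends on its recipient's key, and the rewards sum to one, so
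neither depends on either key. Write $f(u)$ for the reward of the first
miner. Then
\begin{equation}\label{e:compl}
f(u)+f(m-u)=1.
\end{equation}
Now take three miners with hash rates $a,b,c$ summing to $m$, and with
rewards $p_a,p_b,p_c$. By A3$'$ we have $p_b+p_c\le f(b+c)=1-f(a)$, and so
$p_a\ge f(a)$. Likewise $p_b\ge f(b)$. One more application of A3$'$ yields
\[
f(a+b)\ge p_a+p_b\ge f(a)+f(b).
\]
So $f$ is superadditive on $\bD\cap(0,m)$ and, being nonnegative,
nondecreasing.

For $\delta=m/(2^k+1)$, the configuration $(\delta,2^k\delta)$ is regular,
and Step~1 gives $f(\delta)=\delta/m$. Whenever $\delta\le u$, it follows
that
\[
f(u)\ge\lfloor u/\delta\rfloor\, f(\delta)\ge\frac{u-\delta}{m}.
\]
Letting $k\to\infty$ shows that $f(u)\ge u/m$ for every $u$. By
\eqref{e:compl}, equality holds.

\medskip\noindent{\em Step 3: Any number of miners.}
We now use upward induction on the number $n$ of miners. The case $n=1$ is
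strong budget-balance, and $n=2$ is Step~2. For $n\ge3$, put
$e_i=x_i(\bfh)-s_i$. Merging any two miners $i,j$ produces a configuration
on which $\bfx$ is proportional, so A3$'$ gives $e_i+e_j\le0$. The sum of
$e_i+e_j$ over all pairs is $(n-1)\sum_ie_i=0$. Hence $e_i+e_j=0$ for every
pair. Since $n\ge3$, every $e_i$ is zero.
\end{proof}

None of the three axioms can be omitted. The all-zero rule and the rules
proportional to $\sqrt{h_i}$ and to $h_i^2$, all from~\cite{CPR}, violate
only A2a, only A3$'$ and only A4d, respectively.

\subsection{Weak Budget-Balance and Tiered Proportional Rules}

For the rest of the paper, $\bD$ is $\bN$ or $\bQ$. Any finitely many hash
rates are then multiples of some $\delta\in\bD$. Once $\delta$ is chosen,
$\dust v$ denotes a group of $v/\delta$ miners with hash rate $\delta$
each.

\begin{theorem}[Characterization of Rules with A1, A2b, A3, A4c]\label{t:tier}
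Let $\bD$ be $\bN$ or $\bQ$. An allocation rule is symmetric, weakly
budget-balanced, sybil-proof and weakly collusion-proof if and only if it
is a tiered proportional rule. Its price function is unique.
\end{theorem}

\begin{proof}
Example~\ref{ex:tier} proves sufficiency. Let $\bfx$ satisfy the axioms. We
claim that absorbing a rival never lowers a miner's reward per hash, and
leaves it unchanged if the rival is no larger than the miner:
\begin{equation}\label{e:absorb}
\rho(u\mid R+a)\le\rho(u+a\mid R),\qquad\text{with equality if }a\le u.
\end{equation}

As in~\cite{CPR}, splitting a miner into equal parts leaves its total
reward unchanged. One inequality is A3, and the other is A4c together with
symmetry. Consequently, for multiples $b>0$ and $v\ge0$ of $\delta$ and any
multiset $Q$,
\begin{equation}\label{e:dust}
\rho(b\mid Q+\dust v)=\rho(\dust b\mid Q+\dust v)
=\rho(\dust{b+v}\mid Q)=\rho(b+v\mid Q),
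\end{equation}
where the middle equality is symmetry.

Choose $\delta$ dividing $u$ and $a$, and put $r=\rho(u+a\mid R)$. In the
configuration $R+a+\dust u$, the miner $a$ earns $ar$ by \eqref{e:dust},
and the group $\dust u$ earns $u\,\rho(u\mid R+a)$. Sybil-proofness bounds
the sum of these by $(u+a)r$, which is the inequality in \eqref{e:absorb}.
If $a\le u$, then
\[
\rho(u\mid R+a)=\rho(a\mid R+a+\dust{u-a})
=\rho(2a\mid R+\dust{u-a})=r.
\]
The outer equalities are \eqref{e:dust}, and the middle one merges two
equal miners. This proves \eqref{e:absorb}.

For a barrier $B$ at $m$, define
\[
\pi(m,B)=\rho(m-\tot B\mid B).
\]
No other price function is possible, since $B(m-\tot B\mid B)=B$. We show
by induction on the size of $R$ that $\rho(u\mid R)=\pi(m,B(u\mid R))$,
where $m=u+\tot R$. If every element of $R$ exceeds $u$, then $R$ is a
barrier and this is the definition. Otherwise pick $a\in R$ with $a\le u$.
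No barrier at $m$ inside $R$ contains $a$, so
$B(u\mid R)=B(u+a\mid R-a)$. Also $\rho(u\mid R)=\rho(u+a\mid R-a)$ by
\eqref{e:absorb}, and the inductive hypothesis applies.

It remains to check that $\pi$ is a price function. For P1, apply the
inequality in \eqref{e:absorb} once for each element of $B-B'$. Condition
P2 says that $X(m-\tot B\mid B)$ is nondecreasing in $m$, which is A3 with
$|S|=1$. Condition P3 is weak budget-balance for a single miner.
\end{proof}

Put $c(m)=m\,\pi(m,\emptyset)$, a nondecreasing function with values in
$[0,1]$. Each miner in the top tier receives exactly $c(m)s_i$, and this
tier holds more than half of the hash rate. Every other miner receives at
most $c(m)s_i$. Strong budget-balance therefore forces $x_i=s_i$, which is
\cite[Theorem~1]{CPR}. The stronger collusion axiom of that paper forbids
proportionally shared pools that help one member and hurt none. Applied to
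the pool of all miners it forces $x_i=c(m)s_i$, which is
\cite[Theorem~2]{CPR}. We can also read off all the freedom that a designer
has at a given configuration.

\begin{corollary}[Attainable Allocations]\label{c:attain}
Let $\bD$ be $\bN$ or $\bQ$, and let $\bfh$ have total $m$. A vector $\bfp$
equals $\bfx(\bfh)$ for some rule satisfying A1, A2b, A3 and A4c if and
only if the ratios $p_i/h_i$ lie in $[0,1/m]$, are constant on each tier,
and are nondecreasing from lower tiers to higher ones.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{t:tier}, P1 and P3. Conversely, every
nonincreasing $q:\{0,1,\ldots\}\to[0,1]$ gives a price function
$\pi(m',B)=q(|B|)/m'$, where $|B|$ counts elements with multiplicity. Lower
tiers have strictly more miners above them, so $q$ can be chosen to
produce~$\bfp$.
\end{proof}

\section{Beyond Exact Incentives: Upper and Lower Bounds}\label{s:approx}

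A deviation that costs something is deterred even if it brings a small
gain. We now ask how far this lets a strongly budget-balanced rule move
from proportionality, as measured by
\[
d(\bfx)=\sup_{\bfh}\;\frac12\sum_i|x_i(\bfh)-s_i|.
\]
The quantity inside the supremum equals both the total excess of the
overpaid miners and the total shortfall of the underpaid ones. An induction
over miners would accumulate an error at each step, so the proofs below
average over short chains of deviations instead.

\subsection{The Incentive Axioms Revisited}

For $\alpha,\beta\ge1$, a rule is {\em $(\alpha,\beta)$-robust} if A3 and
A4c hold with the right sides of \eqref{e:sybil} and \eqref{e:pool}
multiplied by $\alpha$ and $\beta$, respectively. For example, free sybils
and a pool fee equal to a fraction $\varphi$ of income correspond to
$\alpha=1$ and $\beta=1/(1-\varphi)$.

A rule is {\em additively $\eps$-robust} if A3 and A4c hold with $\eps$
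subtracted from the left side of \eqref{e:sybil} and with $x_{i^*}(\bfh')$
replaced by $x_{i^*}(\bfh')-\eps$ in \eqref{e:pool}. This corresponds to a
fixed cost $\eps$ for each deviation.

\subsection{Stability with Proportional Costs}

\begin{theorem}[Multiplicative Errors]\label{t:mult}
Let $\bD$ be $\bN$ or $\bQ$. Every symmetric, strongly budget-balanced,
$(\alpha,\beta)$-robust rule satisfies
\[
d(\bfx)\le\alpha\beta-1/\alpha.
\]
For $\alpha=1$ and $1<\beta<2$, some such rule has $d(\bfx)=1-1/\beta$.
\end{theorem}

\begin{proof}
Fix a configuration with total $m$ on which $\bfx$ is not proportional, and
choose $\delta$ dividing all its hash rates. Let $S$ be the group of
overpaid miners, $t\in(0,1)$ its total share, and $R$ the remaining miners.
Robustness and symmetry give, for any group $A$ whose total is a multiple
of $\delta$ and any $Q$,
\begin{equation}\label{e:compare}
X(A\mid Q)\le\alpha X(\tot A\mid Q)\le\alpha\beta X(\dust{\tot A}\mid Q).
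\end{equation}

In the configuration $R+\dust{tm}$, let $G$ be the reward of the group
$\dust{tm}$, and let $y_j$ be the reward of miner $j$ of $R$. Then
$\sum_jy_j=1-G$. Put $\lambda=\alpha^2\beta$. We apply \eqref{e:compare} to
the group formed by $\dust{tm}$ and $j$, then symmetry, and then the sybil
inequality for $j$:
\begin{align*}
G+y_j&\le\alpha\beta\,X(\dust{tm+h_j}\mid R-h_j)\\
&=\alpha\beta\,\frac{t+s_j}{s_j}\,X(\dust{h_j}\mid R-h_j+\dust{tm})
\;\le\;\lambda\,\frac{t+s_j}{s_j}\,y_j.
\end{align*}
Since $s_j\le1-t$, this implies
\[
s_jG\le\bigl(\lambda t+(\lambda-1)s_j\bigr)y_j\le(\lambda-1+t)\,y_j.
\]
Summing over $j$ gives $(1-t)G\le(\lambda-1+t)(1-G)$, that is,
$G\le(\lambda-1+t)/\lambda$. Using \eqref{e:compare} again,
\[
X(S\mid R)\le\alpha\beta\,G\le\frac{\lambda-1+t}{\alpha}
\le t+\alpha\beta-\frac1\alpha.
\]
This proves the upper bound.

For the lower bound, call a miner {\em dominant} if its share is at least
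$1/\beta>\frac12$. Give the whole reward to the dominant miner if there is
one, and pay proportionally otherwise. A dominant miner stays dominant when
others deviate, so those deviators still earn nothing. A non-dominant miner
cannot create a dominant sybil, so its sybils earn at most its original
share. The rule is therefore sybil-proof. Any pool that is not facing a
dominant outsider has a member who was earning at least its share, and no
pool earns more than $\beta$ times its share. So the rule is
$(1,\beta)$-robust. Letting the dominant share approach $1/\beta$ shows
that $d(\bfx)=1-1/\beta$.
\end{proof}

With free sybils and a pool fee $\varphi<\frac12$, the largest portion of
the reward that a designer can redistribute thus lies between $\varphi$ and
$\varphi/(1-\varphi)$.

\subsection{The Case of Fixed Costs}

Fixed costs leave the designer more room, by a logarithmic factor.

\begin{theorem}[Additive Errors]\label{t:add}
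Let $\bD$ be $\bN$ or $\bQ$, and let $0<\eps\le\frac16$. Every symmetric,
strongly budget-balanced, additively $\eps$-robust rule satisfies
\[
d(\bfx)\le4\eps\left(1+\ln\frac1{4\eps}\right).
\]
Some such rule has $d(\bfx)\ge\frac\eps2\ln\frac1{6\eps}$.
\end{theorem}

\begin{proof}
{\em Upper bound.} Consider a miner with hash rate $v$ facing nonempty
rivals $R$. Let $m=v+\tot R$, and choose $\delta$ dividing $v$ and $m$. The
rule is proportional on $\dust m$, so the collusion condition gives
$X(m-v\mid\dust v)\le1-v/m+\eps$. By budget-balance and the sybil
condition,
\[
X(v\mid m-v)\ge X(\dust v\mid m-v)-\eps\ge v/m-2\eps.
\]
The same two properties now give
\begin{equation}\label{e:floor}
X(v\mid R)=1-X(R\mid v)\ge1-X(m-v\mid v)-\eps\ge v/m-3\eps.
\end{equation}

Fix $\bfh$. For $0<z\le1$, let $t(z)$ be the total share of the miners with
$x_i(\bfh)\le(1-z)s_i$. Budget-balance gives $t(z)<1$. If $t(z)>0$, a pool
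of these miners would earn at least $t(z)-3\eps$ by \eqref{e:floor}. The
collusion condition then requires $t(z)-4\eps\le(1-z)t(z)$, so
$t(z)\le4\eps/z$. The total shortfall is
\[
\int_0^1t(z)\,dz\le\int_0^1\min\{1,4\eps/z\}\,dz
=4\eps\left(1+\ln\frac1{4\eps}\right).
\]

\medskip\noindent{\em Lower bound.} We tax classes of miners and return the
proceeds proportionally. A {\em class} consists of all miners with a given
hash rate. Number the classes so that their total shares satisfy
$\mu_1\le\cdots\le\mu_K$, breaking ties by hash rate. Let
$\psi(y)=\eps\ln(1+y/\eps)$, which is increasing, concave and $1$-Lipschitz
on $[0,\infty)$. With $W_0=0$, put
\[
w_k=\min\{\mu_k,\eps\},\qquad W_k=w_1+\cdots+w_k,\qquad
\tau_k=\psi(W_k)-\psi(W_{k-1}).
\]
Class $k$ pays the tax $\tau_k$, shared equally, so that its member $i$
receives
\[
x_i(\bfh)=s_i\left(1+\psi(W_K)-\frac{\tau_k}{\mu_k}\right).
\]
The rule is symmetric and strongly budget-balanced. It is nonnegative
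because $\tau_k\le w_k\le\mu_k$. By concavity,
$\tau_k\le\eps w_k/(\eps+W_{k-1})\le\eps w_k/W_k$. The ratios $w_k/\mu_k$
are nonincreasing, so $W_k\ge(w_k/\mu_k)(\mu_1+\cdots+\mu_k)$. Therefore
\begin{equation}\label{e:tax}
\frac{\tau_k}{\mu_k}\le\frac{\eps}{\mu_1+\cdots+\mu_k}.
\end{equation}

Consider a group $A$ with total hash rate $u$ and share $s$, facing rivals
$R$. Let $\nu_k\le\mu_k$ be the total share of the rivals in class $k$, and
define
\[
V=\sum_k\min\{\nu_k,\eps\},\qquad\Phi(u\mid R)=s\,(1+\psi(V)).
\]
These quantities depend on $A$ only through $u$. We prove three facts.

\smallskip
(a) {\em The group earns at most $\Phi(u\mid R)$.} Put
$\theta_k=\nu_k/\mu_k$ and $Z_k=\sum_{l\le k}\theta_lw_l$. Then
$Z_k\le W_k$ and $Z_K\le V$. By concavity,
\[
\theta_k\tau_k\le\psi(W_{k-1}+\theta_kw_k)-\psi(W_{k-1})
\le\psi(Z_k)-\psi(Z_{k-1}).
\]
So the rivals pay a total tax $\tau_R=\sum_k\theta_k\tau_k\le\psi(V)$. If
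$\tau_A\ge0$ is the tax paid by $A$, then $A$ earns
$s(1+\tau_R+\tau_A)-\tau_A\le s(1+\psi(V))$.

\smallskip
(b) {\em Some $i\in A$ earns at least $(\Phi(u\mid R)-\eps)s_i/s$.} Take
$i$ in the last class $k$ that meets $A$. Then $s\le\mu_1+\cdots+\mu_k$. By
\eqref{e:tax} and $V\le W_K$, we have $x_i/s_i\ge1+\psi(V)-\eps/s$.

\smallskip
(c) {\em $\Phi(u\mid R)$ is nondecreasing in $u$.} Suppose that $u$ is
lowered so that $s$ falls to $s'$. The rivals' shares all rise, by $s-s'$
in total. Hence $V$, and with it $\psi(V)$, rises by at most $s-s'$. The
new value of $\Phi$ is at most $s'(1+\psi(V)+s-s')\le s(1+\psi(V))$.

\smallskip
By (a) and (c), any miners that replace $A$ and use hash rate at most $u$
earn at most $\Phi(u\mid R)$ together. Fact (b) now gives the collusion
condition and, when $A$ is a single miner, the sybil condition. So the rule
is additively $\eps$-robust.

Finally, let $L=\lfloor1/(3\eps)\rfloor\ge2$. Take miners with hash rates
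$L+1,\ldots,2L$, and one more whose hash rate is their sum $L(3L+1)/2$.
There are $L+1$ classes, each with share at least $1/(3L)\ge\eps$, so
$W_k=k\eps$. The last miner has share $\frac12$ and is overpaid by
\[
\frac\eps2\ln(L+2)-\eps\ln\frac{L+2}{L+1}
\ge\frac\eps2\ln\frac1{3\eps}-\eps\ln\frac43
\ge\frac\eps2\ln\frac1{6\eps}.\qedhere
\]
\end{proof}

\end{document}
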